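# On the Spread of Personal Privacy Choices in Binary Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the release of binary data forming a Markov random field, when only the users whose privacy is ON require $\epsilon$-dependent differential privacy (DDP). We assume bounded degree, conditional probabilities bounded away from zero, and edges of non-negligible strength. We assume no decay of correlation. We show that a mechanism that is $\epsilon$-DDP for user $i$ is $(\epsilon/r_{ij})$-DDP for every user $j$ with $r_{ij}\ge\epsilon$, where $r_{ij}$ is an explicit measure of dependence. Conversely, if there are $s$ such users, ordinary differential privacy with these budgets gives $\Lambda\epsilon$-DDP for $i$, where $\Lambda=(s+2)^{O(\log(s+2))}$, provided $\Lambda\epsilon\le1$. Up to this factor, DDP is therefore personalized differential privacy, it composes, and redacting a fixed set of users is optimal among all mechanisms. For composition, a factor polynomial in $s$ is unavoidable.**

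**For translation-invariant fields with strong spatial mixing on large $d$-dimensional tori, the factor is $\epsilon^{-o(1)}$. There we determine the optimal Hamming error as $\epsilon\to0$, with its leading constant, for every set of ON users. One ON user costs $\Theta(\log^d(1/\epsilon))$ errors under strong spatial mixing, and at least $2^{(1-o(1))\sqrt{\log_2(1/\epsilon)}}$ errors without it.**

## I. Introduction

A user who asks for privacy in a network is not protected by the removal of her own record. Her friends' records carry information about hers, and so do those of their friends. A data holder who honors her request must therefore alter the records of people who asked for nothing.

Naim, Ye and El Rouayheb [1] formalized this problem. Binary data form a Markov random field (MRF), each user is ON or OFF, and the ON users require dependent differential privacy (DDP). Their OneHop mechanism leaves the OFF users untouched when $\epsilon$ exceeds a threshold set by the correlation. Below that threshold it treats all $n$ users as ON, with budget $\epsilon/n$ each, and its error is linear in $n$.

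This leaves the basic questions open when privacy is strong. Which OFF users must be protected, and how well? What is the smallest possible error? Can a mechanism that sees the whole network do much better than a decentralized one? We approach them by describing the set of all private mechanisms.

### A. Related Work

DDP [2], also called Bayesian differential privacy [3], is an instance of Pufferfish privacy [4]. Much of the literature shows that differential privacy (DP) [5] with a reduced budget is *sufficient* for such notions. Examples are the Markov quilt mechanism [6] and the bounds in [2], [7], [8]. Theorem 2 below belongs to this family. Our main result, Theorem 1, goes in the opposite direction.

Bai et al. [8] show that Pufferfish privacy can collapse under composition, and that DP-type constraints are needed if linear composition is demanded. We derive DP constraints on other users from the privacy of a single release. Composition of DDP is also discussed in [9]. Proposition 1 shows that the DDP parameters of arbitrary mechanisms need not add.

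Optimality results are known for binary Markov chains and mechanisms that process each record separately [10]–[12]. Ye et al. [13] give redaction schemes with perfect privacy for Markov chains. In [11]–[13] the adversary has no side information. We are not aware of earlier published bounds that are asymptotically tight over all ON-OFF DDP mechanisms as $\epsilon\to0$, even for a chain.

Geiger and Heckerman [14] proved that relevance is transitive in strictly positive binary distributions. Lemma 2 is a quantitative form of their theorem. The halving argument that follows it is in the spirit of Savitch [15] and Bennett [16]. The mixing condition in Section IV, and the idea of a finite-size criterion for it, are due to Dobrushin and Shlosman [17].

### B. Contribution

Under assumptions (A1)–(A3) below, we prove that turning one user ON forces every mechanism to protect the users she can influence. Propagating privacy edge by edge would lose a factor exponential in the distance. Beyond the correlation itself, our bound loses only a quasi-polynomial factor in the size of the region that carries it.

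The resulting budgets are also sufficient, up to a factor of the same kind. This reduces ON-OFF DDP to personalized DP [18], and gives a composition theorem and a nearly optimal mechanism. On lattices with strong spatial mixing, it gives the exact first-order privacy-utility trade-off as $\epsilon\to0$. The constants are large, so the results concern the high-privacy regime.

### C. Notation

For $T\subseteq V$, let $N^k(T)$ be the set of nodes within graph distance $k$ of $T$, and let $\partial T=N^1(T)\setminus T$. The neighbors of $v$ form $\mathcal N_v$. We write $x_T=(x_v)_{v\in T}$ and $p_j=\min\{\Pr(X_j=0),\Pr(X_j=1)\}$.

## II. Setting

### A. Correlation Model

The data $X\in\{0,1\}^V$ form a strictly positive MRF on a finite graph $G=(V,E)$ with $n$ nodes. In particular, $X_T$ is independent of all remaining variables given $X_{\partial T}$. We fix $\Delta$ and $\delta,\kappa>0$ such that:

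- **(A1)** Every degree is at most $\Delta$.
- **(A2)** $\Pr(x_v\mid x_{\mathcal N_v})\ge\delta$ for all $v$ and $x$.
- **(A3)** For every $v$ and $u\in\mathcal N_v$, there is an $x_{\mathcal N_v}$ at which flipping $x_u$ changes $\Pr(X_v=1\mid x_{\mathcal N_v})$ by at least $\kappa$.

Every field considered in [1] has such parameters once edges that carry no dependence are deleted. Interactions may have any order and sign, and correlations may have long range.

### B. Privacy and Utility

A mechanism $\mathcal M$ is any randomized function of the whole vector $X$.

**Definition 1.** $\mathcal M$ is *$\epsilon$-DDP for user $i$* if
$$\Pr(\mathcal M(X)\in O\mid x_i,x_K)\le e^{\epsilon}\Pr(\mathcal M(X)\in O\mid x_i',x_K)$$
for all output events $O$, all $K\subseteq V\setminus\{i\}$, and all $x_i,x_i',x_K$. It is *$\epsilon$-DP for $i$* if this holds for $K=V\setminus\{i\}$.

Let $\Omega\neq\emptyset$ be the set of ON users. As in [1], $\mathcal M$ is *ON-OFF $\epsilon$-DDP* if it is $\epsilon$-DDP for every $i\in\Omega$. Let $D^*(\epsilon)$ be the smallest expected Hamming distance between $X$ and $\mathcal M(X)$ over all such mechanisms with outputs in $\{0,1\}^V$.

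### C. Links and Reach

**Definition 2.** A *link* between $i$ and $j$ is a pair $(I,\zeta)$ with $i,j\in I\subseteq V$ and $\zeta\in\{0,1\}^{\partial I}$. We allow $i=j$. Its *size* is $|I|$, and its *strength* is
$$\theta(I,\zeta)=|\operatorname{Cov}(X_i,X_j\mid X_{\partial I}=\zeta)|.$$

Let $Q(m)=(Cm)^{2+\log_2m}$, where $C=C(\Delta,\delta,\kappa)$ is fixed in Appendix A. The *reach* from $i$ to $j$ is
$$r_{ij}=\max_{(I,\zeta)}\frac{\theta(I,\zeta)}{Q(|I|)},$$
with the maximum over links between $i$ and $j$. Finally, set
$$S_i(\epsilon)=\{j:r_{ij}\ge\epsilon\},\qquad \Lambda_i(\epsilon)=Q\big(|S_i(\epsilon)|+1\big)^2 .$$

## III. Results Summary

Throughout, (A1)–(A3) hold and $\epsilon>0$.

**Theorem 1 (Privacy spreads).** *If $\mathcal M$ is $\epsilon$-DDP for $i$, then it is $(\epsilon/r_{ij})$-DDP, and hence $(\epsilon/r_{ij})$-DP, for every $j\in S_i(\epsilon)$.*

The proof is in Appendix A. The difficulty is that $i$ and $j$ may be strongly correlated only under very unlikely side information, whereas $j$ must be protected under all side information. A mechanism might hope to reveal $X_j$ unless the data match that unlikely pattern. The theorem shows that it cannot, because the pattern itself must be protected.

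The same budgets are nearly sufficient.

**Theorem 2 (The budgets suffice).** *Suppose that $\Lambda_i(\epsilon)\epsilon\le1$. If $\mathcal M$ is $(\epsilon/r_{ij})$-DP for every $j\in S_i(\epsilon)$, then it is $\Lambda_i(\epsilon)\epsilon$-DDP for $i$.*

Theorem 2 places no condition on users outside $S_i(\epsilon)$. Neither theorem refers to a utility function.

**Corollary 1 (Composition).** *Run $k$ mechanisms with independent randomness, each $\epsilon$-DDP for $i$ and each possibly selected using the earlier outputs. If $\Lambda_i(k\epsilon)k\epsilon\le1$, then the joint release is $\Lambda_i(k\epsilon)k\epsilon$-DDP for $i$.*

The two theorems suggest a data-independent redaction, of the Markov quilt type [6], [11].

> **Algorithm 1: Redact**
>
> **Input:** A threshold $\epsilon$, the set $\Omega$, the law of $X$, and the data $x$.
>
> **Output:** The released vector $\bar x$.
>
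> 1. Set $S=\bigcup_{i\in\Omega}S_i(\epsilon)$.
> 2. For $j\in S$, let $\bar x_j$ be a most likely value of $X_j$ under its marginal law.
> 3. For $j\notin S$, let $\bar x_j=x_j$.

Its expected error is $R(\epsilon)=\sum_{j\in S}p_j$.

**Theorem 3 (Redact Algorithm).** *Let $\Lambda=\max_{i\in\Omega}\Lambda_i(\epsilon)$ and $0<\eta\le1$.*

*(a) If $\Lambda\epsilon\le1$, then Algorithm 1 is ON-OFF $\Lambda\epsilon$-DDP, so $D^*(\Lambda\epsilon)\le R(\epsilon)$.*

*(b) $D^*(\eta\epsilon)\ge e^{-\eta}R(\epsilon)$.*

*(c) If $\mathcal M$ is ON-OFF $\eta\epsilon$-DDP, then for every $x$ the laws of $\mathcal M(x)$ and $\mathcal M(\bar x)$ are within a factor $e^{\eta|S|}$ of each other.*

By (c), running $\mathcal M$ on the redacted data increases any nonnegative expected loss by a factor of at most $e^{\eta|S|}$. Theorems 2 and 3 and Corollary 1 are proved in Appendix B.

**Locality.** A link of positive strength can be replaced by its connected component containing $i$. A link with $\theta/Q(|I|)\ge\epsilon$ satisfies
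$$|I|\le2^{\sqrt{\log_2(1/\epsilon)}}. \tag{1}$$
So $S_i(\epsilon)$ can be computed from the model in a neighborhood of $i$ whose size does not depend on $n$. No user reads another user's data.

**Size of the loss.** Theorem 3(b) gives $|S_i(\epsilon)|\le eD^*(\epsilon)/\delta$. Hence, on any family of fields with fixed $(\Delta,\delta,\kappa)$, we have $\Lambda_i(\epsilon)=\epsilon^{-o(1)}$ whenever user $i$ can be given $\epsilon$-DDP with $2^{o(\sqrt{\log(1/\epsilon)})}$ expected errors. If instead $|S_i(\epsilon)|$ grows like a power of $1/\epsilon$, as on large regular trees, the hypothesis of Theorem 2 fails. Theorem 1 and Theorem 3(b),(c) still apply there.

## IV. Special Graphs

### A. Lattices

Fix a translation-invariant, finite-range, finite-valued interaction on $\{0,1\}^{\mathbb Z^d}$. Join two sites if the single-site conditional law of one depends on the other, and assume that this graph is connected. Let $X$ follow the Gibbs distribution on the torus $(\mathbb Z/\ell\mathbb Z)^d$. For large $\ell$, (A1)–(A3) hold with fixed parameters, and all $p_j$ have a common value $p$.

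Let $g(z)$ be the supremum of the strengths of finite links between $0$ and $z$ in $\mathbb Z^d$. The interaction has *strong spatial mixing* if $g(z)$ decays exponentially in $|z|$. This is the single-site form of the complete analyticity condition of [17].

**Theorem 4 (Lattices).** *The following hold as $\epsilon\to0$, uniformly in $\ell\ge1/\epsilon$ and in $\Omega$.*

*(a) Under strong spatial mixing, there is a norm $\|\cdot\|$ on $\mathbb R^d$ such that $g(z)=e^{-(1+o(1))\|z\|}$ as $z\to\infty$. With distances taken on the torus,*
$$D^*(\epsilon)=(1+o(1))\,p\,\Big|\Big\{j:\min_{i\in\Omega}\|j-i\|\le\ln\tfrac1\epsilon\Big\}\Big|.$$
*Algorithm 1 attains this with a threshold $\epsilon^{1+o(1)}$. Moreover, $\Lambda_i(\epsilon)=\epsilon^{-o(1)}$.*

*(b) Without strong spatial mixing, $D^*(\epsilon)\ge2^{(1-o(1))\sqrt{\log_2(1/\epsilon)}}$.*

The proof is in Appendix C. For one ON user, (a) reads $D^*(\epsilon)\sim p\,\omega\ln^d(1/\epsilon)$, where $\omega$ is the volume of the unit ball of the norm. So one user's privacy has polylogarithmic cost if and only if strong spatial mixing holds.

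*Markov chains.* Let $d=1$ and take the interaction $\ln P(x_v,x_{v+1})$. Here $P$ is a transition matrix with switching probabilities $a,b\in(0,1)$ and $\lambda=1-a-b\ne0$. In a connected link, the joint law of $(X_0,X_z)$, $z>0$, is $P^{z}$ with rows and columns rescaled by factors bounded above and below. The covariance is the determinant of this matrix, so $g(z)=\Theta(|\lambda|^{|z|})$. For one ON user,
$$D^*(\epsilon)\sim\frac{2\min\{a,b\}}{a+b}\cdot\frac{\ln(1/\epsilon)}{\ln(1/|\lambda|)}.$$

*Ising model.* Take the nearest-neighbor zero-field ferromagnet with spins $\sigma=2X-1$ and $0<\beta<\beta_c$. Covariances under arbitrary external fields are at most the zero-field correlations [19, Cor. 1.3]. Together with monotonicity in the volume and uniqueness of the Gibbs measure, this gives $g(z)=\langle\sigma_0\sigma_z\rangle/4$. So the norm is the usual inverse correlation length. For $d=2$, the exact solution [20] gives
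$$\|z\|=\max\{u\cdot z:\ \cosh u_1+\cosh u_2\le\sinh2\beta+1/\sinh2\beta\}.$$

### B. Trees

Some loss that grows with $|S_i|$ is necessary.

**Proposition 1 (Trees).** *Fix $1/\sqrt2<\lambda<1$. On the complete binary tree of depth $t\ge2$, let the root $i$ be uniform, and let each child copy its parent with probability $(1+\lambda)/2$. There are two mechanisms, each $O(t\lambda^t)$-DDP for $i$, whose joint release is not $c$-DDP for $i$, where $c=c(\lambda)>0$.*

The proof is in Appendix D. Since $|S_i|\le2^{t+1}$, the factor $\Lambda_i$ in Corollary 1 cannot be replaced by $|S_i|^{o(1)}$.

## V. Conclusion

For binary fields satisfying (A1)–(A3), one user's request for DDP imposes explicit DP budgets on the users around her. These budgets also suffice, up to the factor $\Lambda_i$. On lattices with strong spatial mixing, they determine the optimal error to first order as $\epsilon\to0$. It remains open whether the quasi-polynomial factor can be made polynomial, and what the optimal trade-off is for general fields on expanding graphs.

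## Appendix A: Proof of Theorem 1

### A. States and Hidden Users

A *state* $\tau\in\{0,1,*\}^V$ describes side information. User $v$ is *free* if $\tau_v=*$. A subscript $\tau$ denotes conditioning on $X_v=\tau_v$ for all non-free $v$. For $W\subseteq V$, let $[W,\pi]$ be the set of states that agree with the state $\pi$ outside $W$.

For a random variable $U$ and a free user $v$, define the *slope*
$$\nabla_vU(\tau)=\mathbb E_\tau[U\mid X_v=1]-\mathbb E_\tau[U\mid X_v=0].$$
By (A2), a free user takes each value with conditional probability at least $\delta$. Thus
$$\operatorname{Cov}_\tau(U,X_v)=\operatorname{Var}_\tau(X_v)\,\nabla_vU(\tau),\qquad \tfrac\delta2\le\operatorname{Var}_\tau(X_v)\le\tfrac14. \tag{2}$$

Fix $f:\{0,1\}^V\to[0,\infty)$ and write $F(\tau)=\mathbb E_\tau f(X)$. For a mechanism, we will take $f(x)=\Pr(\mathcal M(x)\in O)$. We call $v$ *$\rho$-hidden at $\tau$* if
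$$|\operatorname{Cov}_\tau(X_v,f)|\le\rho F(\tau).$$
This is automatic if $v$ is not free or if $\rho\ge1$. A user is $\rho$-hidden *on* a set of states if she is $\rho$-hidden at each of them.

**Lemma 1.** *Let $v$ be free in $\tau$. Let $F_0,F_1,F_*$ be the values of $F$ when $\tau_v$ is replaced by $0,1,*$.*

*(a) If $F_0$ and $F_1$ are within a factor $e^\eta$, then $v$ is $\eta$-hidden at $\tau$.*

*(b) If $v$ is $\rho$-hidden at $\tau$ and $\rho\le\delta/3$, then $F_0,F_1,F_*$ are within a factor $e^{3\rho/\delta}$.*

*Proof.* In (a) we may assume $\eta\le1$. Then $|F_1-F_0|\le(e^\eta-1)F_*\le2\eta F_*$, and (2) applies. In (b),
$$|F_s-F_*|=\frac{|\operatorname{Cov}_\tau(X_v,f)|}{\Pr_\tau(X_v=s)}\le\frac\rho\delta F_*\qquad(s=0,1),$$
and $(1+y)/(1-y)\le e^{3y}$ for $0\le y\le1/3$. ∎

### B. Transitivity on a Bounded Set

Given a family $[B,\pi]$, let $\Gamma(U,U')$ be the maximum of $|\operatorname{Cov}_\tau(U,U')|$ over the family. For $w\in B$, let $\|\nabla_wU\|$ be the maximum of $|\nabla_wU(\tau)|$ over its states with $w$ free.

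**Lemma 2.** *There are constants $c_k=c_k(\delta)$ such that, for $|B|=k$, $w\in B$, and all real functions $U,U'$ of $X$,*
$$\|\nabla_wU\|\,\|\nabla_wU'\|\le c_k\,\Gamma(U,U').$$
*In particular, $\Gamma(U,X_w)\Gamma(X_w,U')\le c_k\Gamma(U,U')$.*

*Proof.* We use induction on $k$. The law of total covariance gives
$$\operatorname{Var}(X_w)\,\nabla_wU\,\nabla_wU'=\operatorname{Cov}(U,U')-\mathbb E\operatorname{Cov}(U,U'\mid X_w),$$
so $c_1=4/\delta$ works. For $k>1$, *freezing* one entry of $B$ at $0$, $1$ or $*$ gives a subfamily to which the induction hypothesis applies.

Let $a=\|\nabla_wU\|$ and $b=\|\nabla_wU'\|$ be attained at $\tau$ and $\tau'$. Choose $u\in B\setminus\{w\}$. For $s,t\in\{0,1,*\}$, let $U_{st}$ be the conditional mean of $U$ when the entries of $\tau$ at $(u,w)$ are replaced by $(s,t)$. Put
$$a_s=U_{s1}-U_{s0},\qquad e_t=U_{1t}-U_{0t}.$$
Define $U'_{st}$, $b_s$ and $e_t'$ in the same way from $U'$ and $\tau'$.

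Work under $\tau$ with $u$ and $w$ both made free. Let $q_t=\Pr(X_u=1\mid X_w=t)$ for $t=0,1$, and let $q=q_1-q_0$. For each $t\in\{0,1,*\}$, there are $\mu_0,\mu_1\in[\delta^2,1]$ with
$$q\,e_t=a_*-\mu_0a_0-\mu_1a_1. \tag{3}$$
For $t\in\{0,1\}$, expanding $U_{*1}-U_{*0}$ gives this with $\mu_1=q_{1-t}$ and $\mu_0=1-\mu_1$. For $t=*$, it is the law of total covariance for $\operatorname{Cov}(U,X_w)$ given $X_u$, with
$$\mu_s=\Pr(X_u=s)\operatorname{Var}(X_w\mid X_u=s)/\operatorname{Var}(X_w).$$

Suppose first that at least two of the three $|a_s|$ are at least $\delta^2a/4$, and at least two of the three $|b_s|$ are at least $\delta^2b/4$. Then some $s$ serves for both. Freezing $u$ at $s$ gives $\delta^4ab/16\le c_{k-1}\Gamma(U,U')$.

Otherwise, by symmetry, we may assume that one $|a_s|$ equals $a$ and the other two are below $\delta^2a/4$. Then (3) yields
$$|q\,e_t|\ge\delta^2a/2\qquad\text{for all }t\in\{0,1,*\}. \tag{4}$$
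We claim that
$$\|\nabla_uU'\|\ge|q|\,b/\max\{4,c_{k-1}\}. \tag{5}$$

- If $|b_*|\ge b/2$, freeze $u$ at $*$ and apply the induction hypothesis to the pair $X_u,U'$. This gives $|q|b/2\le c_{k-1}\Gamma(X_u,U')\le c_{k-1}\|\nabla_uU'\|/4$.
- If $|b_*|<b/2$, then $|b_s|=b$ for some $s\in\{0,1\}$. Since $U'_{*t}$ lies between $U'_{0t}$ and $U'_{1t}$, we get $b/2\le|b_s-b_*|\le|e_0'|+|e_1'|\le2\|\nabla_uU'\|$.

This proves (5). Now let $t$ be the entry at $w$ of a state attaining $\|\nabla_uU'\|$. Freeze $w$ at $t$ and apply the induction hypothesis with $u$ in place of $w$:
$$|e_t|\,\|\nabla_uU'\|\le c_{k-1}\Gamma(U,U').$$
Together with (4) and (5), this bounds $ab$ as required. ∎

**Lemma 3.** *There is $A=A(\Delta,\delta,\kappa)\ge1$ with the following property. Let $P$ be a path with one to six nodes, and let $B=N^1(P)$. Suppose that a user $i\in V$ is $\rho$-hidden on $[B,\pi]$, and that $\Gamma(X_i,X_v)\ge\theta>0$ for some $v\in P$. Then every $u\in B$ is $(A\rho/\theta)$-hidden on $[B,\pi]$.*

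*Proof.* We have $|B|\le k:=6(\Delta+1)$. If $v'\in P$ and $u\in\mathcal N_{v'}$, then all neighbors of $v'$ lie in $B$. So (A3) and (2) give $\Gamma(X_{v'},X_u)\ge\delta\kappa/2$. At most six applications of Lemma 2 now give $\Gamma(X_i,X_u)\ge c\theta$ for every $u\in B$, where $c=c(\Delta,\delta,\kappa)>0$.

Let $F^{\max}$ be the maximum of $F$ on $[B,\pi]$. Then $\Gamma(X_i,f)\le\rho F^{\max}$. One more application of Lemma 2 gives
$$\Gamma(X_u,f)\le c'(\rho/\theta)F^{\max}\qquad(u\in B),$$
where $c'=c'(\Delta,\delta,\kappa)\ge1$.

Put $A=4kc'/\delta$. We may assume $A\rho/\theta<1$. By (2), changing one entry in $B$ changes $F$ by at most $(2/\delta)c'(\rho/\theta)F^{\max}\le F^{\max}/(2k)$. Hence $F\ge F^{\max}/2$ on the whole family, and every $u\in B$ is $(2c'\rho/\theta)$-hidden there. ∎

### C. Halving a Link

Put $C_1=3(\Delta+2)A/\delta^3$ and $L_h=(C_12^h)^{h+1}$. Note that $L_h=C_14^hL_{h-1}$.

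**Proposition 2.** *Let $(I,\zeta)$ be a link between $i$ and $j$ of size at most $2^h$ and strength at least $\theta>0$. Let $W\supseteq N^3(I)$. If $i$ is $\rho$-hidden on $[W,\pi]$, then $j$ is $(L_h\rho/\theta)$-hidden on $[W,\pi]$.*

*Proof.* Suppose first that $\operatorname{dist}(i,j)\le5$, which includes the case $h=0$. Let $P$ be a shortest path from $i$ to $j$. Each of its nodes is within distance $2$ of an endpoint, so $N^1(P)\subseteq W$. For each $\tau\in[W,\pi]$, apply Lemma 3 on $[N^1(P),\tau]$ with $v=i$, using $\Gamma(X_i,X_i)\ge\delta/2$. It shows that $j$ is $(2A\rho/\delta)$-hidden at $\tau$, which suffices.

Now let $\operatorname{dist}(i,j)>5$ and $m=2^h$, and assume the proposition for $h-1$.

*Step 1: two smaller regions.* In this step, condition on $X_{\partial I}=\zeta$. For $i\in T\subseteq I$, let $\alpha(T)$ be the oscillation (maximum minus minimum) of $\Pr(X_i=1\mid x_{I\setminus T})$ over $x_{I\setminus T}$. Define $\alpha'(T')$ in the same way for $j\in T'\subseteq I$. By averaging, both can only decrease as the sets grow.

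If $\operatorname{dist}(T,T')\ge2$, then $X_i$ and $X_j$ are independent given $X_{I\setminus(T\cup T')}$. Their conditional means lie in intervals of lengths $\alpha(T)$ and $\alpha'(T')$. Therefore
$$\theta\le\alpha(T)\alpha'(T')/4. \tag{6}$$
In particular, $\alpha(T)>0$. Pass between the two extreme values of $x_{I\setminus T}$ one coordinate at a time. Some flip, at a node $v$, changes the conditional probability by at least $\alpha(T)/m$. By the Markov property, $v$ is adjacent to $T$. By (2), $T\cup\{v\}$ carries a link between $i$ and $v$ of strength at least $\delta\alpha(T)/(2m)$. The same holds for $T'$.

Start from $T=\{i\}$ and $T'=\{j\}$, and add such nodes to the two sets alternately. Each addition lowers their distance by at most one. Stop when the distance is $5$. This must happen, since $I$ is finite and an addition is always possible until then. The final sets are disjoint and their sizes differ by at most one. Since $m$ is even, each has at most $m/2$ nodes.

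For the final sets, put $\theta_1=\delta\alpha(T)/(2m)$ and $\theta_2=\delta\alpha'(T')/(2m)$. Every $v\in T$ has a link to $i$ on a subset of $T$ with strength at least $\theta_1$. For $v=i$, use the set $\{i\}$. Likewise, every $v'\in T'$ has a link to $j$ on a subset of $T'$ with strength at least $\theta_2$. By (6),
$$\theta_1\theta_2\ge\delta^2\theta/m^2,\qquad\theta_2\le\delta/(2m). \tag{7}$$

*Step 2: the first region is hidden.* By induction, every $v\in T$ is $(L_{h-1}\rho/\theta_1)$-hidden on $[W,\pi]$. Apply Lemma 3 with $P=\{v\}$ and with $v$ as the hidden user. It follows that every user in $N^1(T)$ is $\rho_1$-hidden on $[W,\pi]$, where
$$\rho_1=\frac{2AL_{h-1}\rho}{\delta\theta_1}.$$

*Step 3: user $j$ is hidden at a prepared state.* Fix $\tau\in[W,\pi]$ with $j$ free. Let $P$ be a shortest path from $T$ to $T'$, with endpoints $v\in T$ and $v'\in T'$. As before, $N^1(P)\subseteq W$.

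Let $(I_1,\zeta_1)$ be the link between $i$ and $v$ from Step 1. Obtain $\hat\tau$ from $\tau$ by freeing $I_1$ and setting $\partial I_1$ to $\zeta_1$. Only entries in $N^1(T)$ change.

Let $W'=N^3(T')\subseteq W$. This set is disjoint from $N^1(T)$, because $\operatorname{dist}(T,T')=5$. So every $\pi'\in[W',\hat\tau]$ still contains the link $(I_1,\zeta_1)$, and $|\operatorname{Cov}_{\pi'}(X_i,X_v)|\ge\theta_1$. Lemma 3, applied on $[N^1(P),\pi']\subseteq[W,\pi]$, shows that $v'$ is $(A\rho/\theta_1)$-hidden at $\pi'$.

This holds on all of $[W',\hat\tau]$. We can therefore apply the induction hypothesis on that family to the link between $v'$ and $j$. It shows that $j$ is $\rho_2$-hidden at $\hat\tau$, where
$$\rho_2=\frac{AL_{h-1}\rho}{\theta_1\theta_2}.$$

*Step 4: returning to the given state.* By (7), $m\rho_1\le\rho_2$, and
$$\eta:=\frac3\delta\big((\Delta+1)m\rho_1+\rho_2\big)\le\frac{3(\Delta+2)}{\delta}\rho_2\le\frac{C_1m^2L_{h-1}\rho}{\theta}=\frac{L_h\rho}\theta .$$
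If $\eta\ge1$, there is nothing to prove. Otherwise $\rho_1,\rho_2\le\delta/3$, and Lemma 1(b) applies.

Start from $\tau$ with the entry at $j$ set to $0$. Change the entries in $N^1(T)$ one at a time to those of $\hat\tau$. Then set the entry at $j$ to $1$, and undo the earlier changes. All these states lie in $[W,\pi]$.

There are at most $2|N^1(T)|\le(\Delta+1)m$ changes in $N^1(T)$. By Step 2, each alters $F$ by a factor of at most $e^{3\rho_1/\delta}$. By Step 3, the change at $j$ alters $F$ by a factor of at most $e^{3\rho_2/\delta}$. So the first and last values of $F$ are within a factor $e^\eta$. By Lemma 1(a), $j$ is $\eta$-hidden at $\tau$. ∎

### D. Completing the Proof

Set $C=6C_1/\delta$. For $h=\lceil\log_2m\rceil$, we have
$$3L_h/\delta\le Q(m). \tag{8}$$
Let $\mathcal M$ be $\epsilon$-DDP for $i$, fix an event $O$, and put $f(x)=\Pr(\mathcal M(x)\in O)$. By Lemma 1(a), $i$ is $\epsilon$-hidden at every state.

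For $j\in S_i(\epsilon)$, apply Proposition 2 with $W=V$ to a link attaining $r_{ij}$. By (8), $j$ is $\rho$-hidden at every state, with $3\rho/\delta\le\epsilon/r_{ij}\le1$. Lemma 1(b) gives the DDP inequality for $j$. ∎

## Appendix B: Proofs of Theorems 2 and 3 and Corollary 1

### A. Proof of Theorem 2

Write $S=S_i(\epsilon)$, $s=|S|$ and $Q_0=Q(s+1)$. The hypothesis gives $\epsilon\le Q(1)^{-2}\le\delta/(2Q(1))\le r_{ii}$, so $i\in S$. By (2) and the definition of reach,
$$|\nabla_vX_i(\tau')|\le(2/\delta)Q_0\,r_{iv} \tag{9}$$
at every state $\tau'$ with at most $s+1$ free users, $v$ among them.

Let $f(x)=\Pr(\mathcal M(x)\in O)$, and fix a state $\tau$ with $i$ free. Let $v_1,\dots,v_k$ be its free users in $S$, ordered so that $r_{iv_1}\ge\dots\ge r_{iv_k}$. Reveal first $Z=X_{V\setminus S}$, and then $X_{v_k},\dots,X_{v_1}$. Let $\tau_t$ be the random state in which exactly $v_1,\dots,v_t$ remain free. The law of total covariance gives
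$$\operatorname{Cov}_\tau(X_i,f)=\operatorname{Cov}_\tau\big(\mathbb E_\tau[X_i\mid Z],f\big)+\sum_{t=1}^k\mathbb E_\tau\big[\nabla_{v_t}X_i(\tau_t)\operatorname{Cov}_{\tau_t}(X_{v_t},f)\big].$$

The function $\mathbb E_\tau[X_i\mid Z]$ depends only on the users in $\partial S$. There are at most $\Delta s$ of them, and each has reach below $\epsilon$. By (9), the oscillation of this function is at most $\Delta s(2/\delta)Q_0\epsilon$. Since $f\ge0$, the first term is at most this quantity times $F(\tau)$ in absolute value.

Next, the DP hypothesis shows that the values of $f$ on the completions of $\tau_t$ are within a factor
$$\exp\Big(\sum_{u\le t}\epsilon/r_{iv_u}\Big)\le\exp(s\epsilon/r_{iv_t}).$$
By Lemma 1(a), $v_t$ is $(s\epsilon/r_{iv_t})$-hidden at $\tau_t$. Using (9) and $\mathbb E_\tau F(\tau_t)=F(\tau)$, the $t$-th summand is at most $s(2/\delta)Q_0\epsilon F(\tau)$ in absolute value.

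So $i$ is $\rho$-hidden at $\tau$ with $\rho=(2/\delta)(\Delta+1)s^2Q_0\epsilon$. Since $Q_0\ge C^2s^2$ and $C^2\ge6(\Delta+1)/\delta^2$, we have $3\rho/\delta\le Q_0^2\epsilon\le1$. Lemma 1(b) completes the proof. ∎

### B. Proof of Corollary 1

Let $j\in S_i(k\epsilon)\subseteq S_i(\epsilon)$. By Theorem 1, each mechanism is $(\epsilon/r_{ij})$-DP for $j$. DP budgets add under adaptive composition [5], so the joint release is $(k\epsilon/r_{ij})$-DP for $j$. Now apply Theorem 2 with $k\epsilon$ in place of $\epsilon$. ∎

### C. Proof of Theorem 3

Algorithm 1 is $0$-DP for every user in $S$, so (a) follows from Theorem 2.

Let $\mathcal M$ be ON-OFF $\eta\epsilon$-DDP. By Theorem 1, it is $\eta$-DDP for every $j\in S$. Changing the coordinates in $S$ one at a time gives (c). If its output is $Y\in\{0,1\}^V$, the case $K=\emptyset$ gives, for $j\in S$,
$$\Pr(Y_j\ne X_j)\ge p_j\big[\Pr(Y_j=0\mid X_j=1)+\Pr(Y_j=1\mid X_j=0)\big]\ge e^{-\eta}p_j .$$
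Summing over $S$ gives (b). ∎

## Appendix C: Proof of Theorem 4

On $\mathbb Z^d$ we use only states with finitely many free users, and we define $r_{0z}$ through finite links. By (1), the links that determine $S_i(\epsilon')$ for $\epsilon'\ge\epsilon^2$ can be taken connected and of size $o(\ell)$. Hence $S_i(\epsilon')$ on the torus is a copy of the corresponding set in $\mathbb Z^d$.

For finite $T\ni0$, fix the entries of a state inside $T$, and consider the oscillation of the conditional probability of $X_0=1$ over all values outside $T$. Let $\bar\alpha(T)$ be the maximum of this oscillation over the entries inside $T$.

### A. With Strong Spatial Mixing

Put $\varphi=-\ln g$.

*Step 1: a product inequality.* We claim that
$$g(z+z')\ge r_{0z}\,g(z'). \tag{10}$$
Take a link between $0$ and $z$ of size $m$ and strength $\theta>0$. Take also a link between $z$ and $w=z+z'$ of strength $\theta'$. Place both, with their $3$-neighborhoods, in a box $W$ inside a much larger torus, and fix all values outside $W$.

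For $f=1+X_w\in[1,2]$, user $0$ is $g(w)$-hidden on the resulting family of states. Proposition 2 and (8) give $\theta'\le Q(m)g(w)/\theta$. Taking suprema proves (10).

By (A3), $r_{0z}>0$ when $z$ is a neighbor of $0$. Since the graph is connected and translation invariant, (10) shows that $\varphi$ is finite and Lipschitz.

*Step 2: small links suffice.* Choose a link $(I,\zeta)$ between $0$ and $z$ of strength at least $g(z)/2$. By exponential decay, there is a box $T$ centered at $0$, of side $O(\varphi(z))$, that contains $z$ and satisfies
$$\bar\alpha(T)\le\frac2\delta\sum_{v\in\partial T}g(v)\le g(z)/4 .$$
By the law of total covariance, conditioning on $X_{I\setminus T}$ changes the covariance by at most $\bar\alpha(T)$ on average. So $I\cap T$ carries a link of strength at least $g(z)/4$. Since $\varphi(z)=O(1+|z|)$, we obtain
$$\varphi(z)\le-\ln r_{0z}\le\varphi(z)+O(\ln^2(2+|z|)). \tag{11}$$

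*Step 3: the norm.* By (10) and (11),
$$\varphi(z+z')\le\varphi(z)+\varphi(z')+O(\ln^2(2+|z|)).$$
For every $k$, it follows that
$$\limsup_{N\to\infty}\frac{\varphi(Nz)}N\le\frac{\varphi(kz)+O(\ln^2(2+k|z|))}{k}.$$
Letting $k\to\infty$ along a minimizing sequence shows that $\|z\|=\lim_N\varphi(Nz)/N$ exists.

This limit is homogeneous and subadditive. It is even, because $g(z)=g(-z)$. It lies between two positive multiples of $|z|$, by exponential decay and Step 1. So it extends to a norm on $\mathbb R^d$. Since $\varphi$ is Lipschitz, the convergence is uniform over directions. Thus both $\varphi(z)$ and $-\ln r_{0z}$ equal $(1+o(1))\|z\|$.

*Step 4: the error.* Put $t=\ln(1/\epsilon)$. By Step 3, $S_i(\epsilon)$ lies between the norm balls of radii $(1\pm o(1))t$ around $i$. Hence $\Lambda_i(\epsilon)=e^{O(\ln^2t)}=\epsilon^{-o(1)}$.

Let $\nu(t)$ be the number of users within norm distance $t$ of $\Omega$, and fix $0<\gamma<1/2$. For small $\epsilon$, Theorem 3(a) shows that Algorithm 1 with threshold $\epsilon^{1+\gamma}$ is ON-OFF $\epsilon$-DDP. Apply also Theorem 3(b), with threshold $\epsilon^{1-\gamma}$ and $\eta=\epsilon^\gamma$. Together they give
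$$(1-o(1))\,p\,\nu((1-2\gamma)t)\le D^*(\epsilon)\le p\,\nu((1+2\gamma)t). \tag{12}$$

To compare these counts we use an argument going back to Kneser [21]. Let $\operatorname{vol}(t)$ be the volume of the $t$-neighborhood of $\Omega$ in the real torus. Lift $\Omega$ periodically to $\mathbb R^d$, and assign each point to its nearest site, breaking ties lexicographically. By the triangle inequality, each cell is star-shaped about its site. Contracting each cell toward its site gives $\operatorname{vol}(at)\le a^d\operatorname{vol}(t)$ for $a\ge1$.

Also $\operatorname{vol}(t-c)\le\nu(t)\le\operatorname{vol}(t+c)$, where $c$ depends only on the norm. Hence $\nu(at)\le(1+o(1))a^d\nu(t)$, uniformly in $\Omega$ and $\ell$. Letting $\gamma\to0$ slowly in (12) proves (a). ∎

### B. Without Strong Spatial Mixing

We first show that every finite $T\ni0$ satisfies
$$|\partial T|\,\bar\alpha(T)>1/2. \tag{13}$$
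Suppose that $T$ violates this, and let $b=\max\{|v|:v\in N^1(T)\}$. Let $H(t)\le1$ be the supremum of $|\nabla_wX_u(\tau)|$ over all $|u-w|\ge t$ and all states $\tau$ with $w$ free.

Take $|w|\ge t>b$. Couple the two conditional laws of $X_{\partial T}$ given $X_w=0$ and $X_w=1$, one coordinate at a time. This shows that their total variation distance is at most $|\partial T|H(t-b)$. Given $X_{\partial T}$, the value $X_0$ is independent of $X_w$. By translation invariance,
$$H(t)\le\bar\alpha(T)|\partial T|\,H(t-b)\le H(t-b)/2 .$$
Then $g(z)\le H(|z|)$ decays exponentially, a contradiction. This proves (13).

By (13), some flip at a node $v\in\partial T$ changes the conditional probability of $X_0=1$ by at least $1/(2|\partial T|^2)$. So there is a link between $0$ and $v$ of size at most $|T|+1$ and strength at least $\delta/(4\Delta^2|T|^2)$.

Start from $T=\{0\}$ and add such nodes repeatedly. For every $k$, this produces $k$ users whose reach from $0$ is at least
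$$\frac{\delta}{4\Delta^2k^2Q(k)}=2^{-(1+o(1))\log_2^2k}.$$
Therefore $|S_0(\epsilon)|\ge2^{(1-o(1))\sqrt{\log_2(1/\epsilon)}}$. Theorem 3(b) with $\eta=1$ gives $D^*(\epsilon)\ge\delta|S_0(\epsilon)|/e$, which proves (b). ∎

## Appendix D: Proof of Proposition 1

The field satisfies (A1)–(A3) with parameters depending only on $\lambda$. Write $\sigma_v=2X_v-1$, and let $\chi$ be the product of the spins at depth $t-1$. Since $2\lambda^2>1$, the Kesten–Stigum bound (see [22]) provides a $\pm1$-valued function $\psi$ of the leaves with $\mathbb E[\psi\sigma_i]\ge c_0$. Here $c_0>0$ does not depend on $t$.

For $\psi'\in\{1,\psi\}$, let $\mathcal M_{\psi'}$ output a random sign with mean $\chi\psi'/2$. Fix a state $\tau$ with $i$ free and with $k$ free users at depth $t-1$. We bound $|\nabla_i(\chi\psi')(\tau)|$ in two ways.

First, given all other values, the $k$ free spins are independent, and each has mean at most $1-2\delta$ in absolute value. So the slope is at most $2(1-2\delta)^k$.

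Second, under any state the spins along a path from the root form a Markov chain. Put $\lambda=\tanh\beta$. A step to a non-free user has slope zero. A step to a free user has slope $\frac12[\tanh(y+\beta)-\tanh(y-\beta)]\le\lambda$ for some real $y$. Coupling one coordinate at a time, the two laws of level $t-1$ given $X_i$ are within total variation distance $k\lambda^{t-1}$. Given that level, the leaves are independent of $X_i$. So the slope is at most $2k\lambda^{t-1}$.

For every $k$, the smaller of the two bounds is $O(t\lambda^t)$. All output probabilities lie in $[1/4,3/4]$, so both mechanisms are $O(t\lambda^t)$-DDP for $i$.

However, given $X$, the product of the two outputs has mean $\psi/4$. Its correlation with $\sigma_i$ is therefore at least $c_0/4$. So the two laws of the joint release given $X_i$ are at total variation distance at least $c_0/4$. This violates $c$-DDP with $K=\emptyset$ for a sufficiently small $c=c(\lambda)>0$. ∎
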